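# The sources of Gauss-Newton ill-conditioning in deep ReLU networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The condition number of the Gauss-Newton (GN) matrix measures how unevenly a network responds to changes in its weights. Bounds that hold away from initialization are known for deep linear networks and for networks with one hidden layer. We characterise the conditioning of ReLU networks of any fixed depth, around arbitrary weights. The weights are any matrices of bounded norm plus Gaussian noise of any fixed relative size. The inputs are Gaussian, with dimension proportional to the width $m$.

Modulo rescalings, we prove that the condition number is polynomial in $m$ if and only if no neuron is almost never active and no two neurons of the same layer are almost always active. The proof rests on an inequality that bounds the curvature along each weight from below by the probability that its two neurons switch together. At Kaiming initialization this inequality determines the condition number up to logarithmic factors. It is a power of $m$ whose exponent grows like $4L^2/(9\pi^2)$ in the depth $L$.

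## 1 Introduction

The GN matrix is the part of the loss Hessian that remains when the residual vanishes. Its condition number sets the rate of gradient descent on the linearized network. It also measures how stably the weights are determined by the function they compute.

Zhao, Singh and Lucchi (2024) asked which parts of a network cause ill-conditioning. They bounded the condition number of deep linear and linear residual networks, and of Leaky-ReLU networks with one hidden layer. Their bounds hold at general weights. They left non-linear networks of arbitrary depth open.

The non-linear problem is of a different kind. A linear network with $d$ inputs and $k$ outputs has at most $kd$ non-zero GN eigenvalues, and a Kronecker formula describes them. A ReLU network of width $m$ has of order $m^2$. To bound the smallest one, we must exclude every approximate cancellation among that many discontinuous and dependent functions, within layers and across them.

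**Contributions.**

1. We identify all sources of super-polynomial ill-conditioning in a smoothed deep ReLU network (Theorem 1). There are exactly two, and both can be read off activation frequencies. The unperturbed network may be trained, pruned, of low rank or adversarial.
2. We bound the whole GN matrix from below by an explicit diagonal form, modulo rescalings (Theorem 2).
3. We show that this bound gives the smallest eigenvalue up to logarithms at Kaiming initialization (Theorem 3). This yields the dependence of the condition number on width, depth, number of outputs and data covariance.

## 2 Setup and background

**Setting.** Fix the number of hidden layers $L\ge2$, the number of outputs $k\ge1$, and a constant $C_0$. All hidden layers have width $m$, and
$$h^0=x,\qquad z^\ell=W^\ell h^{\ell-1},\qquad h^\ell=(z^\ell)_+,\qquad F(x)=z^{L+1}\in\mathbb R^k .$$
We write $i,j,\mu,\nu$ for neurons and omit their layers. An edge $(i,j)$ carries the weight $W_{ij}$ from $j$ to $i$. The incoming row of $\nu$ is $W_\nu$, its outgoing column is $W_{\bullet\nu}$, and its gate is $s_\nu=\mathbf 1\{z_\nu>0\}$.

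**Assumption 1.** The input is $x\sim\mathcal N(0,\Sigma)$ in $\mathbb R^d$, where $C_0^{-1}\le d/m\le C_0$, $\operatorname{tr}\Sigma=d$ and $m^{-C_0}I\preceq\Sigma\preceq C_0I$. The weights are
$$W^\ell=M^\ell+\Xi^\ell .$$
The $M^\ell$ are arbitrary deterministic matrices with $\|M^\ell\|\le C_0$. The entries of the $\Xi^\ell$ are independent $\mathcal N(0,\sigma_\ell^2/m)$, with $C_0^{-1}\le\sigma_\ell\le C_0$.

**Gauss-Newton matrix.** Let $\langle\cdot\rangle$ denote the average over $x$ at fixed weights. A direction $v=(V^1,\dots,V^{L+1})$ changes the preactivations at the rates
$$\dot z^1=V^1x,\qquad \dot z_i=\sum_j\big(V_{ij}h_j+W_{ij}s_j\dot z_j\big).\tag{1}$$
The GN matrix is defined by $v^\top Gv=\langle\|\dot F\|^2\rangle$. Remark 2 covers its empirical version.

**Pseudo-condition number.** Given numbers $\gamma_\nu$ that vanish on inputs and outputs, let $v_\gamma$ have entries $W_{ij}(\gamma_i-\gamma_j)$. These rescaling directions form a subspace $\mathcal R\subseteq\ker G$. Put
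$$\lambda_*=\min_{v\perp\mathcal R,\ \|v\|=1}v^\top Gv,\qquad \kappa(G)=\lambda_{\max}(G)/\lambda_* .$$
When it is finite, $\kappa(G)$ is the ratio of the largest to the smallest non-zero eigenvalue, as in Zhao et al.

**Notation.** Constants $c,C>0$ depend only on $L,k,C_0$, and $m$ is large. We write $X\lesssim Y$ for $X\le(\log m)^CY$, and $X\simeq Y$ if also $Y\lesssim X$.

## 3 Related work

**Spectrum of the GN matrix.** The closest work is Zhao et al. (2024), which builds on Singh et al. (2021). Karakida et al. (2019) compute the mean and the largest eigenvalue for deep random networks. Pennington and Worah (2018) find the limiting spectrum for one hidden layer. Lower bounds on the population Hessian at a teacher are known for one hidden layer (Zhong et al., 2017; Safran et al., 2021). Kühn and Rosenow (2026) relate small eigenvalues to approximate symmetries inherited from linear networks.

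**Gauss-Newton matrix and NTK.** Lower bounds on the neural tangent kernel (Nguyen et al., 2021; Bombari et al., 2022) concern samples smaller than the number of parameters. They control only the directions spanned by the sampled gradients. We control every direction transverse to $\mathcal R$.

**Identifiability.** Rolnick and Kording (2020) recover weights from the intersections of the neurons' switching surfaces, and our proof uses this idea. Grigsby et al. (2023) give a partial list of mechanisms that create hidden symmetries, including inactive neurons and pairs that are never active together. Grillo and Montúfar (2026) and Gegenfurtner et al. (2026) obtain further identifiability results. These works concern exact degeneracy. Bona-Pellissier et al. (2021) point to stability for deep ReLU networks as an open direction.

**Tools.** Assumption 1 follows the smoothed analysis of condition numbers (Sankar et al., 2006). We use higher-order kernels from density estimation (Tsybakov, 2009) and a relative-error form of the principle that random projections are nearly Gaussian (Diaconis and Freedman, 1984). Zhou et al. (2021) use test functions near a switching surface for one hidden layer.

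## 4 Theoretical characterisation

### 4.1 The two sources of ill-conditioning

If a neuron is rarely active, its weights rarely matter. If two neurons of one layer are nearly always active, they form an almost linear block, and a change of basis in that block rarely matters. Both effects are measured by
$$q=\min\Big\{\min_\nu\mathbb P_x(z_\nu>0),\ \min_{\nu\ne\nu'}\mathbb P_x(z_\nu\le0\text{ or }z_{\nu'}\le0)\Big\},$$
where the neurons are hidden and $\nu,\nu'$ lie in the same layer. Our main result is that there is no third effect.

**Theorem 1.** *Under Assumption 1 there are constants $c,C$ such that, for every fixed $A$, the following holds with probability tending to one.*

1. *$cm\le\lambda_{\max}(G)\le Cm$ and $\kappa(G)\ge c\,(m/q)^{1/3}$.*
2. *If $q\ge m^{-A}$, then $\ker G=\mathcal R$ and $\kappa(G)\le(m/q)^{C}$.*

*The convergence is uniform in the matrices $M^\ell$.*

Thus $\kappa(G)$ is polynomial in $m$ exactly when $1/q$ is. No condition on the smallest singular values of the weight matrices appears. A single always-active neuron in each layer is harmless.

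**Remark 1 (Role of the noise).** Without noise the statement fails, since a duplicated neuron can make $\lambda_*=0$ while $q$ stays large. Noise does not remove the two obstructions. In a hidden layer $\ell\ge2$, one row of $M^\ell$ equal to $-\mathbf 1^\top/\sqrt m$, or two rows equal to $\mathbf 1^\top/\sqrt m$, give $q\le e^{-cm}$.

**Remark 2 (Finite samples).** In case 2, with probability tending to one, the empirical GN matrix $G_n$ on $n\ge C\kappa(G)\log m$ independent inputs satisfies $G/3\preceq G_n\preceq3G$. Our bounds therefore hold at polynomial sample size.

### 4.2 Curvature along individual weights

For a set $S$ of neurons, define the switching probability
$$p_S=\mathbb P_x\big(|z_\mu|\le1/\log m\ \text{ for every hidden }\mu\in S\big),$$
and write $p_{ij}=p_{\{i,j\}}$. Let $\alpha_\nu=\min\{1,m\|W_{\bullet\nu}\|^2\}$ for $\nu$ in layer $L$, and $\alpha_\nu=1$ otherwise.

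**Theorem 2.** *Under Assumption 1, for every fixed $A$, the following holds with probability at least $1-m^{-A}$. For every $v$ there is $u=(U^1,\dots,U^{L+1})\in v+\mathcal R$ with $\|u\|\le m^C\|v\|$ and*
$$\|U^1\Sigma^{1/2}\|_F^2+\sum_{(i,j)}\alpha_i\alpha_j\,p_{ij}\,U_{ij}^2\ \lesssim\ m\,v^\top Gv+m^{-A}\|v\|^2 .\tag{2}$$
*The sum runs over the edges of $W^2,\dots,W^{L+1}$.*

*Proof sketch.* The function $\dot F$ jumps across the surface $z_\nu=0$ by a multiple of $\dot z_\nu$. We show that the jumps of different neurons cannot cancel. This bounds all the $\dot z_\nu$ on their own surfaces at once (Lemma 5).

On the surface $z_i=0$, the function $\dot z_i$ has a kink where $z_j=0$. The kink determines $V_{ij}$ up to a rescaling that depends on where we look (Lemma 6). These rescalings cancel around cycles of the network graph, which lets us replace them by a single one.

Randomness enters through averages that do not depend on $v$ (Lemma 4), so we need no union bound over directions. The full proof is in Appendix D.

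## 5 Conditioning at initialization

Define $\rho_1=0$ and
$$\rho_{\ell+1}=\frac{\sqrt{1-\rho_\ell^2}+(\pi-\arccos\rho_\ell)\rho_\ell}{\pi},\qquad a_\ell=\frac{\rho_\ell}{1-\rho_\ell}.$$
This is the correlation recursion of Cho and Saul (2009). The sequence increases, and $1-\rho_\ell\sim9\pi^2/(2\ell^2)$ (Hayou et al., 2019).

**Theorem 3.** *Let the inputs be as in Assumption 1, and let the weights be independent $\mathcal N(0,2/\text{fan-in})$. With probability tending to one,*
$$\kappa(G)\simeq m^2\max\Big\{\kappa(\Sigma),\ m^{\,a_{L-1}+\max(a_L,\,2/k)}\Big\}.$$

For whitened data and ten outputs, the exponent of $m$ is about $2.47$, $3.44$, $4.51$ and $5.66$ at $L=2,3,4,5$. It is asymptotic to $4L^2/(9\pi^2)$.

**Remark 3 (Role of the data covariance).** In the linear bounds of Zhao et al., $\kappa(\Sigma)$ multiplies the contribution of the architecture. Here the two contributions compete. Whitening changes the order of $\kappa(G)$ only when $\kappa(\Sigma)$ exceeds the depth term.

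**Remark 4 (Skip connections).** Suppose that the rows of $M^2,\dots,M^L$ have $\ell_1$ norm at most $C_0$. This includes the residual layers $\beta I+\Xi^\ell$. Then $\kappa(G)\le m^C$ with probability tending to one.

## 6 Discussion and conclusion

**Summary.** Around any bounded deep ReLU network, super-polynomial ill-conditioning comes only from dead neurons and from pairs of linear neurons. At initialization the rarest neurons already determine the order of the condition number, which grows with both width and depth.

**Use cases.** The quantities $q$ and $p_{ij}$ need only forward passes. Theorem 1 turns them into a test of conditioning, and Theorem 2 locates the weights that can be responsible.

**Limitations and future work.** Depth and noise level are fixed, the inputs are Gaussian, and there are no biases. The matrices $M^\ell$ must be independent of the noise. The results therefore apply to a trained network after perturbation, but not directly to the iterates of gradient descent. The powers of $\log m$ are not optimised.

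## A Standard bounds and test functions

An event is *overwhelming* if it fails with probability $O(m^{-A})$ for every $A$. A quantity is *negligible*, written $\mathrm{negl}$, if for every $A$ its modulus is at most $m^{-A}$ with overwhelming probability. We write $X\approx Y$ if $X-Y$ is negligible. Our estimates are uniform in the neurons involved, so polynomially many of them hold simultaneously.

Put
$$\bar h^\ell=\langle h^\ell\rangle,\quad \tilde h^\ell=h^\ell-\bar h^\ell,\quad b_\nu=\langle z_\nu\rangle,\quad \varsigma_\ell^2=\frac{\sigma_\ell^2}{m}\langle\|\tilde h^{\ell-1}\|^2\rangle .$$
For $\nu$ in layer $\ell$, let $\varphi_\nu$ be the density of $\mathcal N(0,\varsigma_\ell^2)$.

### A.1 Concentration

By standard Gaussian estimates, the following event is overwhelming:

- $\|W^\ell\|\le C$ for every $\ell$;
- each hidden row is at distance at least $c$ from the line spanned by any other row of its layer;
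- $W_j\Sigma W_j^\top\ge c$ for every $j$ in layer 1.

On this event each $z^\ell$ is a $C$-Lipschitz function of a standard Gaussian vector. Hence
$$\mathbb P_x(|z_\nu-b_\nu|\ge t)\le2e^{-ct^2},\qquad \sum_\nu b_\nu^2\le Cm.\tag{3}$$
So at least half of each layer consists of *typical* neurons, meaning those with $|b_\nu|\le C$. For a rescaling $v_\gamma=(V^\ell)_\ell$, the bounds on the rows give
$$\|\gamma^\ell\|\le C(\|V^\ell\|_F+\|\gamma^{\ell-1}\|),\qquad\text{and so}\qquad\|\gamma\|\le C\|v_\gamma\|.\tag{4}$$

**Lemma 1.** *Let $x,x'$ be independent inputs. With probability $1-e^{-cm}$ over $(W,x,x')$, for every $0\le\ell\le L$, the Gram matrix of $h^\ell(x),h^\ell(x')$ has eigenvalues in $[cm,Cm]$. This remains true after any one coordinate is deleted. For $\ell\ge1$, at least $cm$ coordinates of $h^\ell(x)$ exceed $1$.*

*Proof.* The case $\ell=0$ is Bernstein's inequality. The upper bounds follow from the operator norms. Suppose the claim holds in layer $\ell-1$, and condition on that layer. The pairs $(z_i(x),z_i(x'))$ are independent Gaussians with covariance between $cI$ and $CI$. Their squared means sum to at most $Cm$, so half of them have bounded means. By Chernoff's bound, at least $cm$ pairs fall in $\{z>1,z'<0\}$ and at least $cm$ fall in $\{z<0,z'>1\}$. ∎

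Averaging over $x,x'$ shows that $c\le\varsigma_\ell\le C$ and $\|\bar h^L\|^2\ge cm$ with overwhelming probability.

**Lemma 2.** *Suppose $\|W^\ell\|\le C$ for all $\ell$. Let $w(x)\ge0$ satisfy $\langle w\rangle=1$ and $\langle w^2\rangle\le m^{O(1)}$. If $f$ has Lipschitz constant $\lesssim1$, then*
$$\sum_\nu\big(\langle wf(z_\nu)\rangle-\langle f(z_\nu)\rangle\big)^2\lesssim1 .$$

*Proof.* For a unit vector $\xi$, the function $X=\sum_\nu\xi_\nu(f(z_\nu)-\langle f(z_\nu)\rangle)$ is centred and has Lipschitz constant $\lesssim1$. So $|X|\lesssim1$ outside a set of inputs of probability $2e^{-\log^2m}$. Applying Cauchy–Schwarz on that set gives $|\langle wX\rangle|\lesssim1$. Now maximise over $\xi$. ∎

This lemma is deterministic, so $w$ may depend on the weights.

### A.2 Test functions

Let $N=\lceil\log^2m\rceil$ and $\tau=e^{-N}$. There is a $C^3$ function $K_0$ supported in $[0,1]$ such that $\|K_0\|_{C^3}\lesssim1$ and $\int K_0P=P(0)$ for all polynomials $P$ of degree at most $N$.

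To construct it, take $K_0=t^4(1-t)^4Q$, where $Q$ represents evaluation at $0$ on these polynomials in $L^2(t^4(1-t)^4dt)$. Markov's inequality $\|P'\|_\infty\le2N^2\|P\|_\infty$ on $[0,1]$ gives $\|P\|_\infty\le N^C\|P\|_{L^2}$. Since $\|Q\|_{L^2}^2=Q(0)$, the function $Q$ and its first three derivatives are at most $N^C$.

Choose $\epsilon=(\log m)^{-C_1}$, with $C_1$ so large that $\epsilon\,\|K_0\|_1^{2L}\log m\to0$. Define
$$K_+(t)=\epsilon^{-1}K_0(t/\epsilon),\qquad K(t)=K_+(-t),\qquad \chi=K'-K_+' .$$
If $f$ is holomorphic and bounded by $1$ in the unit disc, Taylor expansion gives
$$\int Kf=f(0)+O(\tau),\qquad \int K'f=-f'(0)+O(\tau).\tag{5}$$
The same holds for $K_+$. Thus $K$ reads a value at $0$ from the left, and $\chi$ reads the jump of a derivative.

We also use the non-negative functions
$$B_\pm(t)=\tau^{-1}\mathbf 1_{(0,\tau)}(\pm t),\qquad B=\tau^{-1/4}\mathbf 1_{(-\tau^{1/4},0)},\qquad r=1+\lambda(B_++B_--K_+-K),$$
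where $\lambda=1/\|K\|_\infty\simeq1$. Let $0\le\zeta\le1$ be smooth, equal to $1$ on $[-\epsilon,\epsilon]$ and supported in $[-2\epsilon,2\epsilon]$, with $|\zeta'|\lesssim1$.

Write $K_S=\prod_{\mu\in S}K(z_\mu)$ and $P_S=\langle K_S\rangle$. For an output neuron $i$, the factors $K(z_i)$, $B(z_i)$ and $\zeta(z_i)$ are read as $1$.

## B Switching probabilities

Let $S$ be a set of at most $2L$ hidden neurons. For $t\in\mathbb R^S$, let $h(x;t)$ be the activations obtained by clamping the preactivations of $S$ at $t$. For $\mu\in S$ in layer $\ell$, put
$$y_\mu(x;t)=M_\mu h^{\ell-1}(x;t)+\Xi_\mu\bar h^{\ell-1}.$$
Let $\Phi_S=\big\langle\prod_{\mu\in S}\varphi_\mu(y_\mu(x;0))\big\rangle$.

**Lemma 3.** *Let $f_\mu\ge0$ be deterministic, with supremum and Lipschitz constant $\lesssim1$. Then*
$$\Big\langle\prod_{\mu\in S} f_\mu(z_\mu)\Big\rangle\approx\big(1+O(m^{-1/5})\big)\Big\langle\int\prod_{\mu\in S} f_\mu(t_\mu)\,\varphi_\mu\big(t_\mu-y_\mu(x;t)\big)\,dt\Big\rangle.\tag{6}$$
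*Moreover, up to negligible additive errors,*
$$p_S\simeq P_S\simeq\Phi_S\ge c\exp\Big(-C\sum_{\mu\in S}b_\mu^2\Big).\tag{7}$$

*Proof.* **One neuron.** Fix $\nu$ in layer $\ell$, and condition on all weights except $\Xi_\nu$. Let $0\le\Psi(x,t)\lesssim1$ not depend on $\Xi_\nu$, and put $Z(x)=\Xi_\nu\tilde h^{\ell-1}(x)$. We claim that
$$\langle\Psi(x,Z(x))\rangle\approx\big(1+O(m^{-1/5})\big)\Big\langle\int\Psi(x,t)\varphi_\nu(t)\,dt\Big\rangle.\tag{8}$$
Restricting both sides to $|t|\le\log m$ costs a negligible error. Put
$$g_x(t)=(\Psi(x,t)-\psi(x))\mathbf 1\{|t|\le\log m\},$$
with $\psi(x)\ge0$ chosen so that $\int g_x\varphi_\nu=0$. Then $\int|g_x|\varphi_\nu\le2\psi(x)$.

Fix $n$ and take independent inputs $x_1,\dots,x_{2n}$. Given these inputs, $(Z(x_a))_a$ is a centred Gaussian vector with covariance $\varsigma_\ell^2I+E$. Lipschitz concentration of $\|\tilde h^{\ell-1}\|$ and of linear functionals of $\tilde h^{\ell-1}$ gives $\|E\|\lesssim m^{-1/2}$ with overwhelming probability.

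Expand the density of this vector in $E$. A derivative in $E_{ab}$ acts on the density as a multiple of $\partial_{t_a}\partial_{t_b}$. A term of order less than $n$ therefore leaves some coordinate untouched, and its integral against $\prod_ag_{x_a}(t_a)$ is zero. On the cube $|t_a|\le\log m$, the remainder is at most $m^{-n/2}(\log m)^{C_n}\prod_a\varphi_\nu(t_a)$. Hence
$$\mathbb E_{\Xi_\nu}\langle g_x(Z(x))\rangle^{2n}\le m^{-n/2}(\log m)^{C_n}\langle\psi\rangle^{2n}+\mathrm{negl}.$$
Markov's inequality, with $n$ arbitrary, gives (8).

**Several neurons.** We have $z_\nu=M_\nu h^{\ell-1}+\Xi_\nu\bar h^{\ell-1}+Z$. Apply (8) to the neurons of $S$ in order of decreasing layer. At each step, the integrand depends on $\Xi_\nu$ only through $Z(x)$ and through the numbers $\Xi_\mu\bar h$ and $\varsigma_\ell$, of which there are boundedly many. These numbers are polynomially bounded, and the integrand is Lipschitz in them with constant $\lesssim1$. We may therefore freeze them on a grid of mesh $m^{-A}$ and take a union bound. As $A$ is arbitrary, (6) follows.

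**Proof of (7).** We have $|y_\mu(x;t)-y_\mu(x;0)|\le C\|t\|$. For $\|t\|\le C/\log m$ this gives
$$\varphi_\mu(t_\mu-y_\mu(x;t))=e^{O(\|t\|\log m)}\varphi_\mu(y_\mu(x;0))+\mathrm{negl},$$
because both densities are negligible when $|y_\mu(x;0)|>\log m$.

Applying (6) to Lipschitz majorants of the windows gives $p_S\lesssim\Phi_S+\mathrm{negl}$. Applying it to the positive and negative parts of $K$ gives $P_S\approx(1+o(1))\Phi_S$, by the choice of $\epsilon$. The bound $|P_S|\lesssim p_S$ is immediate.

Finally,
$$|y_\mu(x;0)|\le|b_\mu|+|M_\mu\tilde h^{\ell-1}|+C\sum_{\nu\in S}h_\nu .$$
By Lipschitz concentration, with probability at least $1/2$ over $x$, all of these are at most $C(1+\sum_{\nu\in S}|b_\nu|)$. This gives the lower bound on $\Phi_S$. ∎

## C A cancellation lemma

Fix a hidden neuron $\nu$ in layer $\ell$. A *monomial for $\nu$* is a product $Y\omega$ with a bounded number of factors, of the following kinds.

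- Each factor of $Y$ is an input coordinate, or a deterministic function of one $z_\mu$ bounded by $m^C(1+|z_\mu|)$. Here $\mu\ne\nu$ lies in a layer at most $\ell$.
- Each factor of $\omega$ is a bounded deterministic function of one preactivation in a later hidden layer.

Let $\partial_\nu$ denote the derivative with respect to $h_\nu$, taken through the later layers. For $\theta$ supported in $[-2\epsilon,2\epsilon]$, put
$$|\theta|_*=\sup\Big|\int\theta(t)f_1(t)f_2(t_+)\,dt\Big|,$$
where $f_1,f_2$ range over holomorphic functions bounded by $1$ in the unit disc.

**Lemma 4.** *(a) Let $R=\prod_{j\in I}r(z_j)$, where $I$ is a fixed, possibly empty, subset of layer $\ell$ with $\nu\notin I$ and $|I|\le m/\log^3m$. Then*
$$\mathbb E\,\langle\theta(z_\nu)RY\omega\rangle^2\le\|\omega\|_\infty^2\big(m^C|\theta|_*\|\theta\|_1+e^{-cm}\|\theta\|_\infty^2\big).$$
*(b) If the factors of $\omega$ have $C^1$ norm at most $m^C$, then*
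$$\langle\chi(z_\nu)Y\omega\rangle\approx\langle K(z_\nu)Y\partial_\nu\omega\rangle .$$

*Proof.* For an integrand $H$ we have $\mathbb E\langle H\rangle^2=\mathbb E[H(x)H(x')]$, where $x,x'$ are independent. Let $\mathcal F$ be generated by:

- the inputs $x,x'$;
- all weights other than the row $W_\nu$ and the columns $W_{\bullet j}$ for $j\ne\nu$ in layer $\ell$;
- the values $z_\nu(x')$ and $z^{\ell+1}(x')$.

Then $H(x')$, $R(x)$ and $Y(x)$ are $\mathcal F$-measurable.

Let $\mathcal E\in\mathcal F$ be the event that $\|W_{\bullet\nu}\|\le C$ and that the Gram bounds of Lemma 1 hold in layer $\ell-1$, and in layer $\ell$ with $\nu$ deleted. It fails with probability at most $e^{-cm}$.

Given $\mathcal F$, the variables
$$t=z_\nu(x),\qquad y=z^{\ell+1}(x)-t_+W_{\bullet\nu}$$
are independent Gaussians. On $\mathcal E$, the variance of $t$ lies in $[c,C]$, and $y$ has covariance $\varrho^2I$ with $\varrho\ge c$.

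View $\omega$ as a function of $z^{\ell+1}$. Let $f_1$ be the conditional density of $t$, and let
$$f_2(a)=\mathbb E[\omega(y+aW_{\bullet\nu})\mid\mathcal F].$$
Both functions extend to entire functions, by shifting the argument of a Gaussian density. On the unit disc, $|f_1|\le C$ and
$$|f_2|\le\|\omega\|_\infty\, e^{\|W_{\bullet\nu}\|^2/(2\varrho^2)}\le C\|\omega\|_\infty .$$

**(a)** On $\mathcal E$ we therefore have $|\mathbb E[\theta(z_\nu(x))\omega(x)\mid\mathcal F]|\le C\|\omega\|_\infty|\theta|_*$. To bound the contribution of $\mathcal E$, it suffices to show that
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,|RY|(x)\,|\theta(z_\nu)RY|(x')\big]\le m^C\|\theta\|_1 .$$
Keep only the Gram condition in layer $\ell-1$, and condition on the inputs and the layers before $\ell$. The pairs $(z_j(x),z_j(x'))$ are then independent Gaussians with covariance between $cI$ and $CI$. Their contributions are as follows.

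- A neuron of $I$ that does not occur in $Y$ contributes $\mathbb E[r(z_j(x))r(z_j(x'))]=1+O(\tau)$, by (5) in each variable.
- Each of the boundedly many neurons of layer $\ell$ that occur in $Y$ contributes at most $m^C$, since $\|r-1\|_1\lesssim1$.
- The neuron $\nu$ contributes at most $C\|\theta\|_1$.

The factors from earlier layers have polynomial moments, so the displayed bound holds. Outside $\mathcal E$, use Cauchy–Schwarz and $\|R\|_\infty\le(C/\tau)^{|I|}=e^{o(m)}$.

**(b)** Take $H=Y(\chi(z_\nu)\omega-K(z_\nu)\partial_\nu\omega)$. The function $\omega$ is Lipschitz in $z^{\ell+1}$, and the later activation pattern is locally constant almost everywhere. Hence $f_2'(0)=\mathbb E[\partial_\nu\omega(y)\mid\mathcal F]$.

On the support of $K$ we have $t_+=0$. By (5), the conditional means of $\chi(z_\nu)\omega$ and $K(z_\nu)\partial_\nu\omega$ both equal $f_1(0)f_2'(0)+O(m^C\tau)$ on $\mathcal E$. All remaining factors have polynomial moments, so $\mathbb E\langle H\rangle^2\le m^C\tau$. ∎

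**Uniformity in $v$.** Let $\|v\|\le m^{O(1)}$. By (1), each $\dot z_\mu$ is a linear combination of polynomially many products of one activation and boundedly many gates, all from earlier layers. Likewise $\partial_jK_S$ is a combination of products of gates and of the functions $K$ and $K'$. The coefficients are polynomially bounded and do not depend on $x$, so they can be taken outside $\langle\cdot\rangle$.

We always apply Lemma 4 to the individual products. The resulting estimates hold simultaneously for all polynomially bounded coefficients, even those that depend on $W$.

Define $T_\nu=\langle B(z_\nu)\dot z_\nu^2\rangle\ge0$. Since $|B-K|_*\le C\tau^{1/4}$, Lemma 4(a) lets us exchange $B(z_\nu)$ and $K(z_\nu)$ whenever $\|\omega\|_\infty\le m^C$. Terms containing $s_\nu$ vanish with either kernel. Let $f$ be a combination of such monomials for $\nu$, possibly multiplied by $s_\nu$. Exchanging the kernels, applying Cauchy–Schwarz and exchanging back gives
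$$|\langle K(z_\nu)\dot z_\nu f\rangle|\le T_\nu^{1/2}\,\langle|K(z_\nu)|f^2\rangle^{1/2}+\mathrm{negl}.\tag{9}$$
For an output neuron, (9) is Cauchy–Schwarz itself.

## D Proof of Theorem 2

By homogeneity we may assume $\|v\|\le C$.

### D.1 Jumps do not cancel

**Lemma 5.** *$\sum_\nu\alpha_\nu T_\nu\lesssim m\,v^\top Gv+\mathrm{negl}$, where the sum is over hidden and output neurons.*

*Proof.* Fix $i$ in layer $\ell+1\ge2$ and a block $I$ of at most $m/\log^3m$ neurons in layer $\ell$. Put $g_j=W_{ij}\dot z_j$, so that $\dot z_i=\sum_j(V_{ij}h_j+s_jg_j)$. Let
$$\phi=\tfrac12\big(\mathbf 1_{(0,\tau)}-\mathbf 1_{(-\tau,0)}\big),\qquad \psi=\sum_{j\in I}\phi(z_j)g_j,\qquad R=\prod_{j\in I}r(z_j).$$
Expand the inequality $\langle R\,B(z_i)(\dot z_i-\psi)^2\rangle\ge0$ into products.

Write $s(t)=\mathbf 1\{t>0\}$. By (5) and the definition of $r$, each of the following replacements has error $O(\tau)$ in $|\cdot|_*$:
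$$rf\to f\quad\text{for } f\in\{1,s,t_+,t_+^2\},\qquad r\phi,\ r\phi t_+\to0,\qquad r\phi s,\ r\phi^2\to\tfrac\lambda2B_- .$$
In each product, make these replacements one neuron at a time, treating the neurons that carry $\phi$ last. Since $\|B\|_\infty^2=\tau^{-1/2}$, Lemma 4(a) shows that every error is negligible. We obtain $\langle R\,B(z_i)\dot z_i^2\rangle\approx T_i$ and
$$\langle R\,B(z_i)\dot z_i\psi\rangle\approx\langle R\,B(z_i)\psi^2\rangle\approx\frac\lambda2\sum_{j\in I}\langle B(z_i)B_-(z_j)g_j^2\rangle .$$
Partitioning the layer into $O(\log^3m)$ blocks gives
$$\sum_jW_{ij}^2\,\langle B(z_i)B_-(z_j)\dot z_j^2\rangle\lesssim T_i+\mathrm{negl}.\tag{10}$$

The averages in (10) are non-negative. By Lemma 4(a), each changes negligibly under the successive replacements
$$B(z_i)B_-(z_j)\to B(z_i)K(z_j)\to K(z_i)K(z_j)\to K(z_i)B(z_j).$$

For $\ell=L$, summing (10) over the outputs gives $\sum_j\|W_{\bullet j}\|^2T_j\lesssim v^\top Gv+\mathrm{negl}$. This is the required bound for layer $L$.

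For $\ell<L$, first decrease $W_{ij}^2$ to $w_{ij}=\min(W_{ij}^2,1/m)$. Then make the replacements and sum over $i$ with weights $\alpha_i$. This gives
$$\sum_j\Big\langle B(z_j)\dot z_j^2\sum_i\alpha_iw_{ij}K(z_i)\Big\rangle\lesssim\sum_i\alpha_iT_i+\mathrm{negl}.$$
Condition on $x$ and on the layers up to $\ell$, with $z_j<0$ and $cm\le\|h^\ell\|^2\le Cm$. The summands of the inner sum are independent, and their moduli are $\lesssim1/m$. Since $h_j=0$, the three factors of each summand are also independent.

We have $\mathbb E\alpha_i\ge c$ and $\mathbb Ew_{ij}\ge c/m$. By (5), $\mathbb EK(z_i)\ge-C\tau$ for every $i$. Moreover $\mathbb EK(z_i)\ge c$ whenever $|M_ih^\ell|\le C$, which holds for at least half of the layer. Hoeffding's inequality shows that the inner sum is at least $c$, except with probability $e^{-\sqrt m}$. The exceptional inputs contribute negligibly, because $\|B\|_\infty=e^{O(\log^2m)}$.

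Hence $\sum_jT_j\lesssim\sum_i\alpha_iT_i+\mathrm{negl}$. Downward induction on $\ell$ finishes the proof. ∎

### D.2 Kinks determine the weights locally

Fix $A$. For a set $S$ with $|S|\le2L$ and $p_S\ge m^{-A}$, we have $P_S\simeq p_S$ by (7). For neurons and edges within $S$, define
$$\gamma_\mu^S=-\frac{\langle\dot z_\mu K'(z_\mu)K_{S\setminus\mu}\rangle}{P_S},\qquad \Delta_{ij}^S=V_{ij}-W_{ij}(\gamma_i^S-\gamma_j^S),$$
with $\gamma_\mu^S=0$ on outputs. If $p_S<m^{-A}$, set $\Delta_{ij}^S=0$.

Let $\widetilde T_i=T_i+\sum_jW_{ij}^2T_j$ in layers $2,\dots,L$, and $\widetilde T_i=T_i$ in layers $1$ and $L+1$. The columns of the weight matrices have bounded norm, so Lemma 5 also holds for $\widetilde T$.

**Lemma 6.** *Fix $i$ in a layer $\ell\ge2$ and a set $S'\not\ni i$ with $|S'|\le2L-2$. For $j\notin S'$ in layer $\ell-1$, write $S=S'\cup\{i,j\}$. Then*
$$\sum_{j}p_S\,(\Delta_{ij}^S)^2\lesssim\widetilde T_i+\mathrm{negl}.$$

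*Proof.* We may restrict to those $j$ with $p_S\ge m^{-A}$. Write
$$\dot z_i=V_{ij}h_j+W_{ij}s_j\dot z_j+Y,$$
where $Y$ does not involve $z_j$. We test the three terms against $\chi(z_j)K_{S\setminus j}$.

For the first term, $|\chi t_+-K|_*=O(\tau)$. For the second, $\chi s=\chi-K'$. For the third, $Y=\dot z_i$ on the support of $K(z_j)$, and $\partial_jK(z_i)=W_{ij}K'(z_i)$. Lemma 4 then gives
$$\begin{aligned}
\langle\chi(z_j)h_jK_{S\setminus j}\rangle&\approx P_S,\\
\langle\chi(z_j)s_j\dot z_jK_{S\setminus j}\rangle&\approx P_S\gamma_j^S+\langle K(z_j)\dot z_j\,\partial_jK_{S\setminus j}\rangle,\\
\langle\chi(z_j)YK_{S\setminus j}\rangle&\approx-W_{ij}P_S\gamma_i^S+\langle K(z_i)\dot z_iK(z_j)\,\partial_jK_{S'}\rangle .
\end{aligned}$$
Combining these, $P_S\Delta_{ij}^S\approx\mathrm I_j-\mathrm{II}_j$, where
$$\mathrm I_j=\big\langle K(z_i)\dot z_i\big(\chi(z_j)K_{S'}-K(z_j)\partial_jK_{S'}\big)\big\rangle,\qquad \mathrm{II}_j=W_{ij}\langle K(z_j)\dot z_j\,\partial_jK_{S\setminus j}\rangle .$$
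If $i$ is an output, then $\mathrm{II}_j=0$. Otherwise (9) gives $\mathrm{II}_j^2\lesssim W_{ij}^2T_j\,p_S+\mathrm{negl}$. It remains to prove that
$$D:=\sum_j\mathrm I_j^2/p_S\lesssim T_i+\mathrm{negl}.$$

Put $\xi_j=\mathrm I_j/p_S$, so that $D=\sum_j\xi_j\mathrm I_j=\sum_j\xi_j^2p_S$. Let $X=\sum_j\xi_j\chi(z_j)$ and $\vartheta=\zeta(z_i)K_{S'}$.

The operator norm bounds give $\sum_j(\partial_j\vartheta)^2\lesssim1$ and $\zeta(z_i)^2\sum_j(\partial_jK_{S'})^2\lesssim1$. Both expressions vanish unless $|z_\mu|\le2\epsilon$ for every hidden $\mu\in S'\cup\{i\}$. Cauchy–Schwarz in $j$ therefore gives
$$\Big\langle\Big(\sum_j\xi_jK(z_j)\partial_j\vartheta\Big)^2\Big\rangle+\Big\langle\zeta(z_i)^2\Big(\sum_j\xi_jK(z_j)\partial_jK_{S'}\Big)^2\Big\rangle\lesssim D.\tag{11}$$

Apply Lemma 4(b) to the off-diagonal terms of $X^2$. This gives
$$\langle\vartheta^2X^2\rangle\approx\sum_j\xi_j^2\langle\vartheta^2\chi(z_j)^2\rangle+2\sum_j\xi_j\big\langle K(z_j)\big(X-\xi_j\chi(z_j)\big)\vartheta\,\partial_j\vartheta\big\rangle .$$
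By (11), the right side is $\lesssim D+\langle\vartheta^2X^2\rangle^{1/2}D^{1/2}$. Hence $\langle\vartheta^2X^2\rangle\lesssim D+\mathrm{negl}$.

Finally, apply (9) at $i$ to $D=\sum_j\xi_j\mathrm I_j$. Since $|K|\lesssim\zeta^2$, the last bound and (11) give $D\lesssim T_i^{1/2}D^{1/2}+\mathrm{negl}$. ∎

### D.3 From local to global rescalings

**The first layer.** Subtract a rescaling of layer 1 so that $V_j\Sigma W_j^\top=0$ for each of its neurons. The norm of $v$ stays bounded. Now $\dot z_j$ is Gaussian and independent of $z_j$, so $T_j\ge c\langle\dot z_j^2\rangle$. Lemma 5 therefore bounds the first term of (2). Truncating $\dot z_j$ at $\log m$ standard deviations also gives
$$(\gamma_j^S)^2\lesssim T_j\qquad\text{for $j$ in layer 1}.\tag{12}$$

**The global rescaling.** Call an edge $(i,j)$ between hidden neurons *good* if $j$ is typical and $|W_{ij}|\ge m^{-1/2}$. Typicality of $j$ does not depend on the row $W_i$. By Chernoff's bound, with overwhelming probability every $i$ in layers $2,\dots,L$ has at least $cm$ good incoming edges.

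From a hidden neuron $\nu$, follow uniformly chosen good edges down to layer 1. Call this path $\pi_\nu$ and its last vertex $o(\nu)$. For an output $\nu$, let the path be the single vertex $\nu$. Put
$$\gamma(\pi)=\sum_{e\in\pi}V_e/W_e .$$
Let $\gamma_\nu$ be a median of $\gamma(\pi_\nu)$, and set $u=v-v_\gamma$. Then $U^1=V^1$ and $\|u\|\le m^C$. The vector $u$ does not depend on $A$.

**One edge.** Fix an edge with $p_{ij}\ge m^{1-A}$. Draw $\pi_i$ and $\pi_j$ independently, and let $S$ be their vertex set.

First, $p_S\gtrsim p_{ij}$ with probability $1-o(1)$ over the paths. To see this, add the vertices one at a time. Apply Lemma 2 with $f=\zeta$ and with $w$ the normalised indicator of the current switching event. A typical neuron has $\langle\zeta(z_\nu)\rangle\gtrsim1$ by (7). So all but $\lesssim1$ of the at least $cm$ choices for the next vertex lose only a logarithmic factor.

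Second, with probability at least $1/4$,
$$|U_{ij}|\le\big|V_{ij}-W_{ij}(\gamma(\pi_i)-\gamma(\pi_j))\big| .$$
Indeed, the expression on the right is $U_{ij}$ plus two independent terms, each with median zero.

So both events hold with probability at least $1/5$. On the first event, the definition of $\Delta^S$ telescopes along each path:
$$\gamma(\pi_\nu)=\gamma_\nu^S-\gamma_{o(\nu)}^S+\sum_{e\in\pi_\nu}\Delta_e^S/W_e,\qquad\nu\in\{i,j\}.$$
Using $|W_e|\ge m^{-1/2}$ and (12), we get
$$p_{ij}U_{ij}^2\lesssim\mathbb E_\pi\Big[p_S(\Delta_{ij}^S)^2+mW_{ij}^2\sum_{e\in\pi_i\cup\pi_j}p_S(\Delta_e^S)^2+W_{ij}^2\big(T_{o(i)}+T_{o(j)}\big)\Big].\tag{13}$$

**Summation.** The law of the random vertices is at most $C$ times the law under which they are independent and uniform in their layers. The integrand in (13) is non-negative, so we may use the latter law.

Sum the first term of (13) over $j$, with all other vertices fixed. Lemma 6 bounds the sum by $\widetilde T_i$, up to logarithms and negligible errors. For a path edge $e=(\mu,\mu')$, average over $\mu'$ with all other vertices fixed. Lemma 6 bounds this average of $p_S(\Delta_e^S)^2$ by $\widetilde T_\mu/m$ in the same sense. In both cases, the boundedly many values that coincide with another vertex are covered by separate applications of the lemma.

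Let $\overline T=m^{-1}\sum_\mu\widetilde T_\mu$, with the sum over layers $1,\dots,L-1$. Summing over the edges with $p_{ij}\ge m^{1-A}$ gives
$$\sum_{(i,j)}\alpha_i\alpha_jp_{ij}U_{ij}^2\lesssim\sum_i\alpha_i\widetilde T_i+\sum_{(i,j)}W_{ij}^2\big(\alpha_i\widetilde T_i+\alpha_j\widetilde T_j+\overline T\big)+\mathrm{negl}.$$
All rows and columns have bounded norm. By Lemma 5, the right side is $\lesssim m\,v^\top Gv+\mathrm{negl}$. The omitted edges contribute at most $m^{C-A}$. Since $A$ is arbitrary, (2) follows. ∎

## E Proof of Theorem 1

### E.1 Lower bound

Backpropagation and the operator norm bounds give $\operatorname{tr}G\le Cm$. The last layer gives $\lambda_{\max}(G)\ge\|\bar h^L\|^2\ge cm$. Since $\dim\mathcal R^\perp\ge cm^2$, the trace bound also yields $\kappa(G)\ge cm^2$.

We next construct $v$ with $\operatorname{dist}(v,\mathcal R)\ge c$ and $\|\dot F\|\le C\|x\|\mathbf 1_E$, where $\mathbb P_x(E)\le q$.

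*Suppose $q=\mathbb P_x(z_\nu>0)$.* Choose $j$ with $|W_{\nu j}|\le Cm^{-1/2}$, and let $v$ be the coordinate vector of this edge. Then $\dot F=0$ unless $z_\nu>0$. By (4), $|v\cdot v_\gamma|\le Cm^{-1/2}\|v_\gamma\|$, which gives the distance bound.

*Suppose $q$ is attained by a pair $\nu,\nu'$ in layer $\ell$.* Set $V_\nu=W_{\nu'}$ and $V_{\bullet\nu'}=-W_{\bullet\nu}$, with all other entries zero. Then
$$\dot z^{\ell+1}=W_{\bullet\nu}(s_\nu-s_{\nu'})z_{\nu'},$$
which vanishes when both neurons are active. If $\|v-v_\gamma\|=\delta$, then (4) gives $\|\gamma^{\ell-1}\|\le C\delta$. Row $\nu$ then gives $\|W_{\nu'}-\gamma_\nu W_\nu\|\le C\delta$, so $\delta\ge c$.

In both cases, Cauchy–Schwarz gives $\lambda_*\le Cm\sqrt q$. Hence
$$\kappa(G)\ge c\max(m^2,q^{-1/2})\ge c(m/q)^{1/3}.$$

### E.2 Upper bound

Let $\Lambda=m/q\le m^{A+1}$. With probability tending to one, every weight has modulus at least $m^{-3}$. In particular $\alpha_\nu\ge m^{-5}$.

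**Exceptional neurons.** By (3) and the definition of $q$, every hidden neuron has $b_\nu\ge-C\sqrt{\log\Lambda}$. At most one neuron per layer has $b_\nu>C\sqrt{\log\Lambda}$.

Take a large constant $D$. For some $1\le n\le L+1$, the interval $(D^n\log\Lambda,D^{n+1}\log\Lambda]$ contains no $b_\nu^2$. Call the hidden neurons above this interval *exceptional*, and all other neurons *regular*. Each layer has at most one exceptional neuron, and layer 1 has none.

Put $\eta=\Lambda^{-CD^n}$, with $C$ large enough that $\eta\le m^{-C_0-1}$. By (7) and (3), if $D$ is large then
$$p_S\ge\eta\ \text{ for sets of at most two regular neurons},\qquad \mathbb P_x(z_\nu\le1)\le\eta^{20}\ \text{ for exceptional }\nu.\tag{14}$$

**The activations are non-degenerate.** We claim that for every $0\le\ell\le L$ and every unit vector $\xi$, the function $Y=\xi\cdot h^\ell$ satisfies
$$\langle Y^2\rangle\ge\eta^6.\tag{15}$$
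For $\ell=0$ this follows from Assumption 1. For $\ell\ge1$, Lemma 4 gives $\langle\chi(z_j)Y\rangle\approx\xi_jP_{\{j\}}$. So every regular coordinate has $|\xi_j|\lesssim\eta^{-1}\langle Y^2\rangle^{1/2}+\mathrm{negl}$. An exceptional neuron has $\langle h_\nu^2\rangle\ge1/2$, so its coordinate is bounded by subtracting the regular part from $Y$. Altogether $1\lesssim m\eta^{-1}\langle Y^2\rangle^{1/2}$, which gives (15).

**Reduction to exceptional edges.** Let $v\perp\mathcal R$ be a unit vector. Call a quantity *small* if its norm is at most $\Lambda^C(v^\top Gv)^{1/2}+\mathrm{negl}$.

By Theorem 2 and (14), $v$ is the sum of a rescaling, a small vector, and a vector $v'$ supported on edges that touch exceptional neurons. Moreover $\|v'\|\le m^C$, and $G^{1/2}v'$ is small. We remove the exceptional neurons from the support in order of increasing layer. Each step subtracts only rescalings and small vectors. By Lemma 5, every $T_i^{1/2}$ of the current vector therefore remains small.

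**Removing one neuron.** Let $\nu$, in layer $\ell$, be the first remaining exceptional neuron. Write $V$ for the current vector. Subtract a rescaling of $\nu$ so that $V_\nu\perp W_\nu$. For every regular $i$ in layer $\ell+1$,
$$\dot z_i=s_\nu\,(W_{i\nu}V_\nu+V_{i\nu}W_\nu)\cdot h^{\ell-1}.\tag{16}$$

On the span of $V_\nu$ and $W_\nu$, consider the form $Q(\xi)=\langle s_\nu(\xi\cdot h^{\ell-1})^2\rangle$. By (14), (15) and Cauchy–Schwarz, $Q(\xi)\ge\eta^6\|\xi\|^2/2$. We claim that some regular $i$ satisfies
$$\langle K(z_i)s_\nu(\xi\cdot h^{\ell-1})^2\rangle\gtrsim Q(\xi)\quad\text{on this span}.\tag{17}$$

For $\ell=L$, any output does. For $\ell<L$ we may assume $V_\nu\ne0$, since otherwise (17) is not needed. Take a $Q$-orthonormal basis $\xi_1,\xi_2$. Apply Lemma 2 with $f=K$ and $w=s_\nu(\xi\cdot h^{\ell-1})^2$, for $\xi=\xi_1$, $\xi_2$ and $(\xi_1+\xi_2)/\sqrt2$. For some typical $i$, all three errors are $\lesssim m^{-1/2}$, while $\langle K(z_i)\rangle\gtrsim1$. Polarisation gives (17).

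Since $T_i\approx\langle K(z_i)\dot z_i^2\rangle$, (16) and (17) show that $W_{i\nu}V_\nu+V_{i\nu}W_\nu$ is small. Its two terms are orthogonal and $|W_{i\nu}|\ge m^{-3}$, so $V_\nu$ is small. Remove it.

Now $\dot z_i=V_{i\nu}h_\nu$ for every regular $i$ in layer $\ell+1$. By (14),
$$\langle B(z_i)h_\nu^2\rangle\ge\langle B(z_i)\mathbf 1\{z_\nu>1\}\rangle\approx\langle K(z_i)\mathbf 1\{z_\nu>1\}\rangle\gtrsim\eta .$$
So all these $V_{i\nu}$ are small, and we remove them too. Every remaining edge touches a later exceptional neuron.

**Conclusion.** After at most $L$ steps, $v$ is a rescaling plus a small vector. As $v\perp\mathcal R$, this gives
$$1\le\Lambda^C(v^\top Gv)^{1/2}+\mathrm{negl}.$$
Hence $\lambda_*\ge\Lambda^{-C}$, with $C$ independent of $A$. ∎

## F Proofs of Theorem 3 and the remarks

**Proof of Theorem 3.** Apply Bernstein's inequality layer by layer to two independent inputs. The ReLU covariance map is smooth near each non-degenerate covariance. So for $1\le\ell\le L$, with overwhelming probability, $\|h^\ell(x)\|^2/m$ and $h^\ell(x)\cdot h^\ell(x')/m$ differ from $1$ and $\rho_{\ell+1}$ by $\lesssim m^{-1/2}$.

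Average over the inputs. Up to errors $\lesssim m^{-1/2}$, we get $\varsigma_\ell^2=2(1-\rho_\ell)$, and the variance of $b_\nu=W_\nu\bar h^{\ell-1}$ given the earlier layers is $2\rho_\ell$.

Since $M=0$, we have $y_\nu=b_\nu$. By (7), up to negligible errors,
$$p_S\simeq\prod_{\nu\in S}\varphi_\nu(b_\nu),\qquad \varphi_\nu(b_\nu)\simeq e^{-a_\ell g_\nu^2/2}\quad\text{for $\nu$ in hidden layer $\ell$}.$$
In layers $\ell\ge2$, $g_\nu$ denotes $b_\nu$ divided by its conditional standard deviation. These variables are independent standard normals, independent of $W^{L+1}$. In layer 1 we have $b_\nu=a_1=0$.

*Lower bound on $\lambda_*$.* The two-sided Gaussian tail probability $X_\nu$ at $|g_\nu|$ is uniform on $[0,1]$, and $e^{-g_\nu^2/2}\ge X_\nu$. With probability tending to one, $\min_\nu X_\nu\gtrsim1/m$. So $\varphi_\nu(b_\nu)\gtrsim m^{-a_\ell}$ throughout layer $\ell$.

In layer $L$, the small-ball bound for $\chi_k^2$ gives $\alpha_i\ge c(X_i')^{2/k}$, where the $X_i'$ are further independent uniform variables. Since $\mathbb P(X_iX_i'\le t)=t(1+\log(1/t))$, with probability tending to one
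$$\min_i\alpha_i\varphi_i(b_i)\gtrsim\min_i(X_iX_i')^{\max(a_L,2/k)}\gtrsim m^{-\max(a_L,2/k)}.$$

Put $a=a_{L-1}+\max(a_L,2/k)$. As $a_\ell$ increases, every edge has $\alpha_i\alpha_jp_{ij}\gtrsim m^{-a}$. For $v\perp\mathcal R$ we have $\|u\|\ge\|v\|$, so Theorem 2 gives
$$\lambda_*\gtrsim m^{-1}\min\{\lambda_{\min}(\Sigma),m^{-a}\}.$$

*Upper bound on $\lambda_*$.* With probability tending to one, each hidden layer $\ell\ge2$ contains a neuron with $g_\nu\le-\sqrt{2\log m-4\log\log m}$. Layer $L$ also contains a neuron with $g_i\le0$ and $\alpha_i\le(\log m/m)^{2/k}$. We can therefore choose $i$ in layer $L$ and $j$ in layer $L-1$ with $b_i,b_j\le0$ and $\alpha_i\varphi_i(b_i)\varphi_j(b_j)\lesssim m^{-a}$.

Applying (6) to Lipschitz majorants of the gates gives $\langle s_is_j\rangle\lesssim\varphi_i(b_i)\varphi_j(b_j)$. Together with (3), this shows that the coordinate vector $v$ of the edge $(i,j)$ has
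$$v^\top Gv=\|W_{\bullet i}\|^2\langle s_ih_j^2\rangle\lesssim m^{-1-a}.$$

Next let $\xi$ be a unit eigenvector for $\lambda_{\min}(\Sigma)$. Consider the $m$ directions in which one row of $V^1$ equals $\xi^\top$ and all other entries vanish. Their values of $v^\top Gv$ sum to at most $C\lambda_{\min}(\Sigma)$. One of them therefore has $v^\top Gv\le C\lambda_{\min}(\Sigma)/m$.

By (4), both test directions satisfy $|v\cdot v_\gamma|\lesssim m^{-1/2}\|v_\gamma\|$. They are thus at distance at least $1/2$ from $\mathcal R$, and they match the lower bound on $\lambda_*$. The theorem follows from $\lambda_{\max}(G)\simeq m$ and $\kappa(\Sigma)\simeq1/\lambda_{\min}(\Sigma)$. ∎

**Proof of Remark 2.** Each sample's GN matrix vanishes on $\mathcal R$ and has norm at most $C\|x\|^2$. Work on $\mathcal R^\perp$ and conjugate by $G^{-1/2}$. The inputs with $\|x\|^2>2d$ contribute expected trace at most $e^{-cm}$, so Markov's inequality lets us discard them. The remaining summands have norm at most $C\kappa(G)$ and mean $I-o(1)$.

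We use the matrix Chernoff inequality (Tropp, 2012, Theorem 1.1). For $n$ i.i.d. positive semidefinite $p\times p$ matrices of norm at most $R$ and mean $I$, it places their average between $I/2$ and $2I$, except with probability $2pe^{-cn/R}$. Here $p\le Cm^2$, which gives the claim. ∎

**Proof of Remark 4.** We have $b_\nu=M_\nu\bar h+\Xi_\nu\bar h$. With probability tending to one, all the second terms are $O(\sqrt{\log m})$. By (3), $\bar h_j\le|b_j|+C$. Induction on the layer gives $|b_\nu|\le C\sqrt{\log m}$ for every hidden neuron. Then (7) gives $p_{ij}\ge m^{-C}$. Since $\alpha_\nu\ge m^{-5}$ with probability tending to one, Theorem 2 yields $\lambda_*\ge m^{-C}$. ∎
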